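# Sharp Change Point Recovery Thresholds for the Normalized Fused LASSO and Its Optimal Convex Replacements

Claude

*Autonomous unpublished manuscript*

**Abstract**—The normalized fused LASSO (NFL) is known to recover the change points of a piecewise constant signal as the noise level $\sigma$ tends to zero. We determine how small the noise must be. Consider signals of length $N$ whose segments contain at least $L$ samples, and put $n=N/L$. Measure the smallest jump size that guarantees exact recovery in units of $\sigma\sqrt{2\ln n}$. As $n,L\to\infty$, it is asymptotic to $2n^2$ for NFL, $n^2$ for the best weighted fused LASSO, $n$ for the best seminorm of the differences, and $2$ for the best convex penalty. Each value is attained by an explicit penalty and matched by a converse. For NFL and for general weights, we find the constant for every $L\ge2$, and the converse holds even if the regularization parameter is chosen after seeing the data.

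**Index Terms**—Change point detection, fused LASSO, exact recovery, sharp threshold, convex regularization.

## I. INTRODUCTION

Locating the jumps of a noisy piecewise constant signal is a basic task in genomics, finance and process monitoring. The fused LASSO [2] does this by solving a convex problem, but it inserts false change points between consecutive jumps of equal sign [3], [4].

Owrang, Malek-Mohammadi, Proutiere and Jansson [1] removed this defect by giving the $t$th difference the weight $\sqrt{t(N-t)/N}$. The same weights appear earlier in the group fused LASSO [5]. Theorem 1 of [1] gives sufficient conditions on the noise realization for the resulting method, NFL, to recover all jump locations and signs. It yields consistency for a fixed signal as $\sigma\to0$. It does not say how the required signal-to-noise ratio grows with $N$, or whether other penalties need less.

Several related results are known. Preconditioning the loss gives exact recovery for jumps of order $\sigma\sqrt{\ln N}$ [4], and nonconvex penalties can also suppress false steps [6]. The optimal localization rates in [7], attained by nonconvex and multiscale methods, give the order $\sigma\sqrt{\ln n}$. For least squares with a convex penalty, the closest work is that of Bach [8]. It gives sufficient conditions for level set recovery by submodular penalties, including $\sum_{i<j}|m_i-m_j|$.

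In this paper, we replace the sufficient conditions of [1] by a sharp threshold. We then find the best threshold among all weights, all seminorms of the differences, and all convex penalties. Parabolic weights halve the threshold of NFL at no computational cost, and no weights do better. A new seminorm gains a further factor $n$, which is again optimal. A nonhomogeneous convex penalty reaches the limit that applies to every estimator. The order of that last limit is already known from [7]. To our knowledge, the other three thresholds are new.

## II. FROM NORMALIZED FUSED LASSO TO RANKED FUSED LASSO

### A. Model

We observe $y=m^*+\sigma\epsilon$, where $\epsilon\sim\mathcal N(0,I_N)$. Write $(Dm)_t=m_{t+1}-m_t$. Intervals $(a,b]$ consist of integers, and $\bar v_I$ is the mean of $v$ on $I$. A set $T\subseteq\{1,\dots,N-1\}$ cuts $(0,N]$ into *segments*. The projection $\Pi_T$ averages over each segment, and $V_T$ is its range. The segments of a signal $m$ are those of $\operatorname{supp}(Dm)$.

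Let $S=\operatorname{supp}(Dm^*)=\{s_1<\dots<s_K\}$, with $s_0=0$ and $s_{K+1}=N$. Put $I_k=(s_{k-1},s_k]$, $\ell_k=|I_k|$, and
$$\psi_k=\frac{1_{I_{k+1}}}{\ell_{k+1}}-\frac{1_{I_k}}{\ell_k}.$$
The true jumps are $x_k^*=\langle m^*,\psi_k\rangle$, their signs are $q_k$, and the empirical jumps are $\bar x_k=\langle y,\psi_k\rangle$.

For an integer $L\ge2$, let $\mathcal M(\Delta)$ contain the signals with all $\ell_k\ge L$ and all $|x^*_k|\ge\Delta$. On this class, $\|\psi_k\|_2\le1$ and $\|D\psi_k\|_1\le4/L$. The spacing assumption of [1] is the case $L=2$. Throughout,
$$n=N/L\ge2,\qquad z=\sqrt{2\ln n},\qquad \kappa=\sqrt{L/(L-1)}.$$

A finite convex penalty $f$ defines the estimator
$$\hat m=\operatorname*{argmin}_m\ \tfrac12\|y-m\|_2^2+f(m).\tag{1}$$
*Recovery* means $\operatorname{sgn}(D\hat m)=\operatorname{sgn}(Dm^*)$, which is the conclusion of [1, Theorem 1].

Fix $p\in(0,1)$. The *threshold* of a family of penalties is the infimum of those $\Delta$ for which some member recovers each $m^*\in\mathcal M(\Delta)$ with probability at least $p$. That member may depend on $N,L,\sigma,\Delta$ and $p$. We study four nested families.

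| Threshold | Penalties $f(m)$ |
|---|---|
| $\Delta_{\rm NFL}$ | $\lambda\sum_t\sqrt{t(N-t)/N}\,\lvert(Dm)_t\rvert$ with $\lambda\ge0$ |
| $\Delta_{\rm W}$ | $\sum_t w_t\lvert(Dm)_t\rvert$ with $w_t\ge0$ |
| $\Delta_{\rm SN}$ | all seminorms of $Dm$ |
| $\Delta_{\rm CVX}$ | all finite convex functions of $m$ |

The Gaussian tail function $Q$ satisfies $2Q(x)\le e^{-x^2/2}$ for $x\ge0$. For each fixed $\eta\in(0,1)$,
$$nQ((1-\eta)z)\to\infty\quad\text{as }n\to\infty.\tag{2}$$

### B. The Limits of Weighting

Define $B_t=\sum_{i\le t}(\epsilon-\Pi_S\epsilon)_i$. This process vanishes on $S$, and its pieces on different segments are independent. On a segment $(a,a+\ell]$, we have $B_{a+j}\sim\mathcal N(0,j(\ell-j)/\ell)$. The next lemma is the weighted form of the standard optimality conditions used in [3].

**Lemma 1.** Let $f(m)=\sum_tw_t|(Dm)_t|$. Let $u$ interpolate linearly the values $u(0)=u(N)=0$ and $u(s_k)=q_kw_{s_k}$, and let $u_k'$ be its slope on $I_k$. Recovery holds if and only if
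$$|u(t)-\sigma B_t|\le w_t\quad\text{for all }t\notin S,\tag{3}$$
$$q_k\bar x_k>q_k(u'_k-u'_{k+1})\quad\text{for }1\le k\le K.\tag{4}$$

*Proof.* A vector $m$ solves (1) exactly when the sums $U_t=\sum_{i\le t}(m_i-y_i)$ satisfy $U_N=0$, $|U_t|\le w_t$, and $U_t=w_t\operatorname{sgn}(Dm)_t$ at its jumps. A solution with the true sign pattern must therefore equal $\bar y_{I_k}+u'_k$ on $I_k$. For this candidate, $U_t=u(t)-\sigma B_t$. It has the true signs exactly when (4) holds, and it is then optimal exactly when (3) holds. ∎

Informally, (3) forces the slope of $w$ to drop by about $2\sigma z$ across each step of a staircase. Over $n$ steps, this makes the central weights of order $n^2L\sigma z$. By (4), such weights erase alternating jumps below the order $n^2\sigma z$. We therefore seek a penalty that has parabolic weights on monotone signals but charges oscillations much less.

### C. The Ranked Fused LASSO

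A ranking $\pi$ of an interval is *separable* [9] if the interval is a singleton, or if it can be cut into two separably ranked subintervals with all ranks in one below all ranks in the other. The cuts form a binary tree, and the ranks within each node are consecutive. Separability is preserved when a leaf is deleted or replaced by another such tree.

Define
$$\Omega_\pi(m)=\sum_{i<j}\operatorname{sgn}(\pi_j-\pi_i)(m_j-m_i)=\sum_i(2\pi_i-N-1)m_i,$$
and let $\Omega(m)$ be the maximum over separable $\pi$. Write $\Omega_U$ for the same construction on an interval $U$. Reversing the ranks preserves separability, so $\Omega$ is a seminorm. It satisfies
$$\Omega(m)\le\sum_tt(N-t)|(Dm)_t|\le N^2\|Dm\|_1,\tag{5}$$
and the first inequality is an equality for monotone $m$. It can be evaluated in $O(N^3)$ operations from
$$\Omega_{(a,b]}(m)=\max_{a<t<b}\Big\{\Omega_{(a,t]}(m)+\Omega_{(t,b]}(m)+(t-a)(b-t)\big|\bar m_{(t,b]}-\bar m_{(a,t]}\big|\Big\}.$$
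The last term is a rescaled unbalanced Haar coefficient [10].

We smooth $\Omega$ slightly, to prevent it from fusing distant segments. Let $\omega$ be uniform on $[1-N^{-6},1+N^{-6}]^{N-1}$. Define $m^\omega$ by $m_1^\omega=m_1$ and $(Dm^\omega)_t=\omega_t(Dm)_t$. The map $m\mapsto m^\omega$ is linear and preserves segments. By (5),
$$\Omega(v^\omega-v)\le N^{-4}\|Dv\|_1.\tag{6}$$

For $\delta\in(0,1)$, set
$$z_\delta=\sqrt{2\ln(10n/\delta)},\quad \zeta_\delta=\sqrt{2\ln(20/\delta)},\quad \gamma=\frac{\kappa\sigma z_\delta}{L},\quad \tau=\sigma N\zeta_\delta.$$
The *ranked fused LASSO* (RFL) is (1) with
$$f_{\rm R}(m)=(1+1/N)\big[\gamma\,\mathbb E_\omega\Omega(m^\omega)+\tau\|Dm\|_1\big].\tag{7}$$
This is a deterministic norm of $Dm$.

For $I=(a,a+\ell]$ and $d=Dm$, put
$$Z_I(m)=\sum_{j=1}^{\ell-1}j(\ell-j)d_{a+j},\qquad W_I(m)=\sum_{j=1}^{\ell-1}j(\ell-j)|d_{a+j}|,$$
and let $\gamma_I=\min\{\gamma,2\tau/\ell^2\}$. Note that $Z_I(m)$ is the sum of $m_j-m_i$ over the pairs $i<j$ in $I$.

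**Lemma 2.**

(a) For all $m$ and $T$, we have $\Omega(m)\ge\Omega(\Pi_Tm)+\sum_I|Z_I(m)|$, where $I$ runs over the segments of $T$.

(b) Suppose the nonzero entries of $Dm$ are linearly independent over $\mathbb Q$. Let $U$ be a segment of $m$, and let $v$ vanish outside $U$ and sum to zero. Then the directional derivative satisfies $\Omega'(m;v)\le\Omega_U(v)$.

(c) Let $U$ be a union of at least two consecutive segments of $m^*$. Some convex combination $v$ of the vectors $q_k\psi_k$ supported in $U$ satisfies $\Omega_U(v)\le|U|$.

*Proof.* Say that $\pi$ *groups* an interval if the ranks of that interval are consecutive. All three parts use the following exchange.

Suppose $m$ is constant on an interval $I$, and $\pi$ maximizes $\Omega_\pi(m)$. Pairs inside $I$ contribute zero. The pairs joining $i\in I$ to the outside contribute
$$c_i=\sum_{j\notin I}\operatorname{sgn}(\pi_j-\pi_i)(m_j-\bar m_I).$$
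Keep an index with the largest $c_i$, delete the rest of $I$, and replace the kept leaf by any separable ranking of $I$. The objective changes by $|I|\max_ic_i-\sum_ic_i\ge0$. Hence all $c_i$ are equal, and the new ranking is also a maximizer. It groups $I$, together with every interval disjoint from $I$ that was grouped before.

(a) Apply the exchange to $\Pi_Tm$ on each segment $I$ in turn. Rank $I$ increasingly if $Z_I(m)\ge0$, and decreasingly otherwise. For the resulting $\pi$, the total contribution of pairs in different segments depends only on the segment means. Thus $\Omega_\pi(m)=\Omega(\Pi_Tm)+\sum_I|Z_I(m)|$.

(b) Let $\pi$ be any maximizer at $m$, and take $i,i'\in U$ with $\pi_i<\pi_{i'}$. Then
$$0=c_i-c_{i'}=2\sum_{j\notin U:\ \pi_i<\pi_j<\pi_{i'}}(m_j-\bar m_U).$$
The differences between the other segment levels and $\bar m_U$ are signed partial sums of the jumps, so they too are rationally independent. The sum must therefore be empty, and $\pi$ groups $U$. Since $v$ sums to zero, only pairs inside $U$ contribute to $\Omega_\pi(v)$, giving $\Omega_\pi(v)\le\Omega_U(v)$. Finally, $\Omega'(m;v)$ is the maximum of $\Omega_\pi(v)$ over these maximizers.

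(c) Relabel the segments of $U$ as $I_1,\dots,I_{r+1}$. Let $\mathcal P$ contain the separable rankings of $U$ that group each of them. By the exchange, $\Omega_U(v)=\max_{\pi\in\mathcal P}\Omega_\pi(v)$ whenever $v$ is constant on these segments. By the minimax theorem, it suffices to show that every probability distribution on $\mathcal P$ admits a $k$ with $\mathbb E|\Omega_\pi(\psi_k)|\le|U|$. We have
$$|\Omega_\pi(\psi_k)|=2|\bar\pi_{I_{k+1}}-\bar\pi_{I_k}|=\ell_k+\ell_{k+1}+2\sum_{j\text{ between}}\ell_j,\tag{8}$$
where the sum runs over the segments ranked between $I_k$ and $I_{k+1}$.

For each $\pi$, fix a tree for the induced separable ranking of the segments. Let node $k$ be the node cut between $I_k$ and $I_{k+1}$. Let $A_k$ be the event that node $k+1$ descends from node $k$, with $A_r=\emptyset$. A segment $I_j$ counted in the sum in (8) must belong to node $k$. If $j>k+1$, this forces $A_k$. If $j<k$, it forces node $k-1$ to descend from node $k$, so $A_{k-1}$ fails.

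Choose the smallest $k$ with $\Pr(A_k)\le1/2$. Every other segment is then counted with probability at most $1/2$. The expectation of (8) is thus at most $|U|$. ∎

The next inequality plays the role that the irrepresentable condition plays in [1].

**Lemma 3.** For all $m$ and $T$, with $I$ running over the segments of $T$,
$$f_{\rm R}(m)\ge f_{\rm R}(\Pi_Tm)+\sum_I\gamma_IW_I(m).$$

*Proof.* Put $v=m-\Pi_Tm$ and $d=Dm$. On $I=(a,a+\ell]$,
$$v_{a+1}=-\sum_j(1-j/\ell)d_{a+j},\qquad v_{a+\ell}=\sum_j(j/\ell)d_{a+j}.\tag{9}$$
The triangle inequality at the segment boundaries gives
$$\|Dm\|_1-\|D\Pi_Tm\|_1\ge\sum_I\Big(\sum_j|d_{a+j}|-|v_{a+1}|-|v_{a+\ell}|\Big).$$
For nonnegative coefficients $b_j$, the quantity
$$\sum_jb_j|d_{a+j}|-\Big|\sum_jb_jd_{a+j}\Big|=2\min\Big\{\sum_jb_jd_{a+j}^+,\ \sum_jb_jd_{a+j}^-\Big\}$$
is nondecreasing in each $b_j$. Both $j/\ell$ and $1-j/\ell$ are at least $j(\ell-j)/\ell^2$. Therefore
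$$\|Dm\|_1-\|D\Pi_Tm\|_1\ge\sum_I\frac{2}{|I|^2}\big(W_I-|Z_I|\big).\tag{10}$$

Equation (9) also gives $\|Dv\|_1\le2\sum_IW_I$. Apply Lemma 2(a) to $(\Pi_Tm)^\omega+v$, which differs from $m^\omega$ by $v^\omega-v$. Using (6),
$$\Omega(m^\omega)\ge\Omega((\Pi_Tm)^\omega)+\sum_I|Z_I|-2N^{-4}\sum_IW_I.\tag{11}$$
Since $z_\delta\le\sqrt n\,\zeta_\delta$, we have $\gamma\le2\tau$, and hence $\gamma\le N^2\gamma_I$. Combining (10) and (11) yields
$$f_{\rm R}(m)-f_{\rm R}(\Pi_Tm)\ge(1+1/N)(1-2/N^2)\sum_I\gamma_IW_I.$$
The prefactor exceeds one because $N\ge4$. ∎

## III. PERFORMANCE ANALYSIS

Our main result is the following.

**Theorem 1.** Fix $p\in(0,1)$ and let $n\to\infty$. Uniformly in $L\ge2$,
$$\Delta_{\rm NFL}=(2+o(1))\,\kappa n^2\sigma z,\qquad \Delta_{\rm W}=(1+o(1))\,\kappa n^2\sigma z,$$
$$\sqrt{\frac{L}{L+1}}-o(1)\ \le\ \frac{\Delta_{\rm SN}}{n\sigma z}\ \le\ \sqrt{\frac{L}{L-1}}+o(1).$$
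If also $L\to\infty$, then
$$\Delta_{\rm SN}=(1+o(1))\,n\sigma z,\qquad\Delta_{\rm CVX}=(2+o(1))\,\sigma z.$$

In particular, under the spacing assumption $L=2$ of [1], the threshold of NFL is $(1+o(1))\sigma N^2\sqrt{\ln N}$.

Theorem 2 with $\delta=1-p$ gives the first three upper bounds, since $z_\delta/z\to1$ and $\zeta_\delta/z\to0$. Theorems 3 and 4 give the corresponding lower bounds. Theorem 5 determines $\Delta_{\rm CVX}$.

### A. Finite-Sample Guarantees

**Lemma 4.** Let $m^*\in\mathcal M(\Delta)$. With probability at least $1-\delta$,
$$\sigma|B_{a+j}|\le\gamma_I\,j(\ell-j),\qquad|\bar x_k-x_k^*|\le\sigma z_\delta\tag{12}$$
for all true segments $I=(a,a+\ell]$, all $0<j<\ell$, and all $k$.

*Proof.* For $1\le j\le\ell/2$,
$$\frac{j(\ell-j)}{\ell-1}=1+\frac{(j-1)(\ell-j-1)}{\ell-1}\ge1+\frac{j-1}{3}.$$
By symmetry and a union bound, whenever $b>0$ and $b^2\ge5$,
$$\Pr\Big(\exists j:\ |B_{a+j}|>\frac{b\,j(\ell-j)}{\sqrt{\ell(\ell-1)}}\Big)\le\frac{2e^{-b^2/2}}{1-e^{-b^2/6}}\le4e^{-b^2/2}.$$
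There are at most $n$ segments. Taking $b=z_\delta$ gives the first bound in (12) with coefficient $\gamma$, except with total probability $2\delta/5$.

Taking $b=\zeta_\delta N/\ell$ gives it with coefficient $2\tau/\ell^2$. Here $4e^{-b^2/2}\le4(\ell/N)e^{-\zeta_\delta^2/2}$, because $xe^{-\zeta_\delta^2x^2/2}$ decreases for $x\ge1$. These probabilities sum to at most $\delta/5$.

The second bound in (12) fails with probability at most $ne^{-z_\delta^2/2}=\delta/10$. ∎

**Theorem 2.** Each of the following methods recovers any given $m^*\in\mathcal M(\Delta)$ with probability at least $1-\delta$:

(a) NFL with $\lambda=\gamma N^{3/2}$, if $\Delta>(2\kappa n^2+1)\sigma z_\delta$;

(b) the weights $w_t=\gamma t(N-t)$, if $\Delta>(\kappa n^2+1)\sigma z_\delta$;

(c) RFL, if $\Delta>(\kappa n+3)\sigma z_\delta+5n\sigma\zeta_\delta$.

*Proof.* Assume (12).

In (a), the weights are $w_t=\gamma N\sqrt{t(N-t)}$. In both (a) and (b), the weight function vanishes at $0$ and $N$, and its second derivative is at most $-2\gamma$. At the point $a+j$ of a segment $(a,a+\ell]$, it therefore exceeds its chord by at least $\gamma j(\ell-j)$. The chord dominates $|u|$, so (3) holds. Moreover, $|u'_k-u'_{k+1}|\le4\max_tw_t/L$. This is at most $2\kappa n^2\sigma z_\delta$ in (a) and $\kappa n^2\sigma z_\delta$ in (b). Thus (4) holds, and Lemma 1 applies.

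We prove (c) in three steps.

*No false change points.* Let $v=m-\Pi_Sm\ne0$. Summation by parts and (12) give
$$\sigma\langle\epsilon,v\rangle=-\sigma\sum_tB_t(Dm)_t\le\sum_I\gamma_IW_I(m).$$
The objective (1) at $m$, minus its value at $\Pi_Sm$, equals
$$\tfrac12\|v\|_2^2-\sigma\langle\epsilon,v\rangle+f_{\rm R}(m)-f_{\rm R}(\Pi_Sm).$$
This is positive by Lemma 3. Hence $\hat m\in V_S$.

*No missed change points.* Suppose a segment $U$ of $\hat m$ contains at least two true segments. Take $v$ from Lemma 2(c). Then
$$\langle\hat m,v\rangle=0,\qquad\langle y,v\rangle\ge\Delta-\sigma z_\delta,\qquad\|Dv\|_1\le4/L.$$
For almost every $\omega$, the jumps of $\hat m^\omega$ are rationally independent. Lemma 2(b) and (6) then give $\Omega'(\hat m^\omega;v^\omega)\le N+2N^{-4}$. By optimality and dominated convergence,
$$\Delta-\sigma z_\delta\le\langle y-\hat m,v\rangle\le f_{\rm R}'(\hat m;v)\le(1+1/N)\big[\gamma(N+2N^{-4})+4\tau/L\big].$$
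The last expression is at most $(\kappa n+2)\sigma z_\delta+5n\sigma\zeta_\delta$, contrary to the hypothesis.

*Correct signs.* Let $\hat x_k\ne0$ be the jump of $\hat m$ at $s_k$, and put $T=S\setminus\{s_k\}$. Lemma 3 gives $f_{\rm R}(\Pi_T\hat m)\le f_{\rm R}(\hat m)$. Since $y-\hat m\in\partial f_{\rm R}(\hat m)$, it follows that $\langle y-\hat m,\hat m-\Pi_T\hat m\rangle\ge0$. The vector $\hat m-\Pi_T\hat m$ is a positive multiple of $\hat x_k\psi_k$, so $\hat x_k(\bar x_k-\hat x_k)\ge0$. Thus $\hat x_k$ has the sign of $\bar x_k$, which is $q_k$. ∎

### B. Converse for Weighted Penalties

The next result covers every rule for tuning $\lambda$, including the path-based selection used in [1].

**Theorem 3.** Let $w_t\ge0$ be deterministic. Suppose that, for each $m^*\in\mathcal M(\Delta)$, with probability at least $p$ there exists $\lambda\ge0$ for which the weights $\lambda w_t$ give recovery. Then $\Delta\ge(1-o(1))\kappa n^2\sigma z$ as $n\to\infty$. For the NFL weights, $\Delta\ge(2-o(1))\kappa n^2\sigma z$.

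*Proof.* Fix a small $\eta>0$ and take $n$ large. Put $h=L-1$ and $b_t=w_{t+1}-w_t$. For $a\in A=\{L,\dots,N-2L\}$, define
$$g_a=\min\Big\{b_a-\frac{w_{a+L}-w_a}{L},\ \frac{w_{a+L}-w_a}{L}-b_{a+h}\Big\}.$$
In particular, $2g_a\le b_a-b_{a+h}$.

Say that a signal has a *stair* at $a$ if $(a,a+L]$ is a segment with upward jumps at both ends. At such a stair, (3) at $t=a+1$ and $t=a+h$ shows that recovery requires
$$\lambda g_a\ge\sigma\xi_a/\kappa.\tag{13}$$
Here $\xi_a$ is $-\kappa B_{a+1}$ or $-\kappa B_{a+h}$, according to which term defines $g_a$. These variables are standard normal and independent across stairs.

*A test signal.* Suppose $g_a\le\theta$ for at least $\eta N$ indices in $A$. Some residue class modulo $2L$ contains at least $\eta n/2$ of them. Place a stair with jumps $\Delta$ at each of these. After discarding $O(1)$ stairs, we can insert any admissible pattern of change points spanning at most $2L$ samples, while remaining in $\mathcal M(\Delta)$. By (2) and (13), outside an event of probability $o(1)$, recovery of the resulting signal requires
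$$\lambda\theta\ge(1-\eta)\sigma z/\kappa.\tag{14}$$
Since recovery has probability at least $p$, this shows $\theta>0$.

Insert jumps $-\Delta,\Delta,-\Delta$ at $c-L,c,c+L$, where $c=\lfloor N/2\rfloor$. Let $w_\circ$ be the smallest of the three weights there. Condition (4) requires the empirical jump at $c$ to exceed
$$\lambda(w_{c-L}+2w_c+w_{c+L})/L\ge4\lambda w_\circ/L.$$
That jump is at most $\Delta+\sigma z$ with probability $1-o(1)$. This bound, recovery and (14) hold together with positive probability. Using $\kappa^2=L/h$, we obtain the deterministic inequality
$$\Delta+\sigma z\ge(1-\eta)\,\kappa n^2\sigma z\cdot\frac{4hw_\circ}{\theta N^2}.\tag{15}$$

*NFL weights.* Rescale so that $w_t=\sqrt{t(N-t)}$. Within distance $2\eta N$ of $N/2$, we have $|w''|=(2+O(\eta))/N$. The indices with $|a-N/2|\le\eta N$ therefore allow $\theta=(1+O(\eta))h/N$. Since $w_\circ=(1-o(1))N/2$, the last factor in (15) is at least $2-O(\eta)$.

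*General weights.* Let $\theta$ be the $\lceil\eta N\rceil$th smallest of the $g_a$. Fewer than $\eta N$ indices have $g_a<\theta$.

We also have $g_a\ge-\theta$ for every $a\in A$. To see this, take the inserted pattern to be a stair at $a$. With positive probability, recovery, (14) and $\xi_a\ge-(1-\eta)z$ all hold. Then $\lambda>0$, and (13) gives $\lambda g_a\ge-\lambda\theta$.

Whenever the summation indices lie in $A$,
$$2w_s-w_{s-h}-w_{s+h}=\sum_{a=s-h}^{s-1}(b_a-b_{a+h})\ge2\sum_{a=s-h}^{s-1}g_a.$$
Take $t\in\{c-L,c,c+L\}$ and $J=\lfloor(N/2-3L)/h\rfloor$. Sum this inequality over $s=t+jh$, $|j|<J$, with multipliers $J-|j|$. The windows are disjoint subsets of $A$, and the multipliers sum to $J^2$. The left side telescopes to $2w_t-w_{t-Jh}-w_{t+Jh}\le2w_t$. Hence
$$w_t\ge\theta(J^2h-2J\eta N)\ge(1-O(\eta))\frac{\theta N^2}{4h}.$$
The last factor in (15) is thus at least $1-O(\eta)$. Letting $\eta\to0$ proves both claims. ∎

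### C. Converse for Seminorms

A general seminorm has no weights whose concavity we could use. Instead, we pass one spare sample along a staircase and apply monotonicity of the subdifferential.

**Theorem 4.** Let $f$ be a seminorm of $Dm$ that recovers each $m^*\in\mathcal M(\Delta)$ with probability at least $p$. Then, as $n\to\infty$,
$$\Delta\ge(1-o(1))\sqrt{L/(L+1)}\;n\sigma z.$$

*Proof.* Recall that $y-\hat m\in\partial f(\hat m)$ and that $\partial f(Mm)=\partial f(m)$ for $M>0$. Every subdifferential lies in the bounded set $\partial f(0)$. Fix a small $\eta>0$, take $n$ large, and put $\Delta'=\Delta+\sigma z$.

*Single jumps.* Let $L\le s\le N-L$ and $m^*=\Delta1_{(s,N]}$. Under recovery, $\hat m$ is a constant plus $b1_{(s,N]}$ with $b>0$. Optimizing over these two coefficients gives
$$f(1_{(s,N]})=\frac{s(N-s)}{N}(\bar x_1-b).$$
With positive probability, recovery holds and $\bar x_1\le\Delta'$. Therefore $f(1_{(0,s]})=f(1_{(s,N]})\le\min\{s,N-s\}\Delta'$. Consequently,
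$$|\bar r_{(0,s]}|\le\Delta',\qquad|\bar r_{(s,N]}|\le\Delta'\qquad\text{for all }r\in\partial f(0).\tag{16}$$

*Staircases.* Let $J=\lfloor(1-\eta)n\rfloor$, and let $\mathcal C$ contain all sets $S$ with $J$ segments of length at least $L$. Convex functions are differentiable almost everywhere. We can therefore choose levels $\mu_1<\dots<\mu_J$ at which $\mu\mapsto f(\sum_k\mu_k1_{I_k})$ is differentiable for every $S\in\mathcal C$.

Write $m_S=\sum_k\mu_k1_{I_k}$. By differentiability, all $r\in\partial f(m_S)$ have the same mean $\rho_k(S)$ on $I_k$. Define
$$\alpha_k(S)=\min\Big\{\max_{r\in\partial f(m_S)}r_{s_k}-\rho_k(S),\ \ \rho_k(S)-\min_{r\in\partial f(m_S)}r_{s_{k-1}+1}\Big\}.$$

For all large integers $M$, the signal $Mm_S$ belongs to $\mathcal M(\Delta)$. By the reverse Fatou lemma, with probability at least $p$ the same noise vector gives recovery for infinitely many $M$. For those $M$, the residuals $y-\hat m$ are bounded and lie in both $\partial f(\hat m/M)$ and $\sigma\epsilon+V_S$. Also, $\hat m/M\to m_S$. A subsequential limit gives $r\in\partial f(m_S)$ with
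$$r_t-\rho_k(S)=\sigma(\epsilon_t-\bar\epsilon_{I_k})\qquad\text{for all }k\text{ and }t\in I_k.$$
Thus there are independent standard normal variables $\xi_k$ such that
$$\Pr\Big(\alpha_k(S)\ge\sigma\sqrt{1-1/\ell_k}\;\xi_k\text{ for all }k\Big)\ge p.\tag{17}$$
In particular, every $\alpha_k(S)$ is at least $-\sigma z$.

Put $\alpha=(1-\eta)\sigma z\sqrt{L/(L+1)}$. Call $(S,k)$ *bad* if $\ell_k\ge L+1$ and $\alpha_k(S)<\alpha$. By (17) and (2), each $S$ has at most $\ln(1/p)/Q((1-\eta)z)=o(n)$ bad indices.

*Moving one sample.* Take a list of $J$ lengths, each at least $L$, with sum $N-1$. Let $S^k\in\mathcal C$ result from adding one to its $k$th entry. With $R=N-JL\ge\eta N$, there are $\binom{R+J-2}{J-1}$ such lists, whereas $|\mathcal C|=\binom{R+J-1}{J-1}$. The second count is at most $1+1/\eta$ times the first. Each pair $(S,k)$ arises from at most one list. Hence some list has only $o(n)$ bad pairs $(S^k,k)$. Fix that list.

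The signals $m_{S^k}$ and $m_{S^{k+1}}$ differ at a single index $t$, where the second is larger. This index ends segment $k$ of $S^k$ and begins segment $k+1$ of $S^{k+1}$. Monotonicity of $\partial f$ gives $r'_t\ge r_t$ for all $r\in\partial f(m_{S^k})$ and $r'\in\partial f(m_{S^{k+1}})$. Therefore
$$\rho_{k+1}(S^{k+1})-\rho_k(S^k)\ge\alpha_k(S^k)+\alpha_{k+1}(S^{k+1}).$$
Summing over $k$ and applying (16),
$$2\Delta'\ge\rho_J(S^J)-\rho_1(S^1)\ge2(J-o(n))\alpha-o(n)\sigma z.$$
Letting $\eta\to0$ completes the proof. ∎

### D. General Convex Penalties

Theorem 4 relies on homogeneity. Nonhomogeneous convex envelopes are known to retain structure that norms lose [11], and we use such an envelope here. Put $\beta=\sigma^2\sqrt L\ln n$, and let $f_{\rm C}$ be the convex envelope of
$$\frac L2\|m\|_2^2+\frac{\beta}{2L}\|Dm\|_0.$$
It is finite, and its conjugate is
$$f_{\rm C}^*(r)=\frac1{2L}\max_T\big\{\|\Pi_Tr\|_2^2-\beta|T|\big\}.\tag{18}$$
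The local comparisons below follow the usual approach to $\ell_0$-penalized segmentation, as in [12].

**Theorem 5.** Fix $\eta\in(0,1)$ and let $n,L\to\infty$. If $\Delta\ge(2+5\eta)\sigma z$, then $f_{\rm C}$ gives recovery with probability tending to one, uniformly on $\mathcal M(\Delta)$. If $\Delta\le2(1-\eta)\sigma z$, the worst-case recovery probability of every estimator tends to zero.

*Proof.* For the converse, we use a standard testing argument. Take a staircase with $K=\lfloor n/2\rfloor-1$ jumps of size $\Delta$. Choose each $s_k$ independently and uniformly from $\{2kL,2kL+1\}$. This choice affects only the mean of $y_{2kL+1}$. The optimal success probability is $(1-Q(\Delta/(2\sigma)))^K$, which tends to zero by (2).

For the direct part, scale so that $\sigma=1$. Put $\tilde m=\Pi_Sy/(L+1)$ and $r=y-\tilde m$. If $S$ attains the maximum in (18), then $\tilde m=\Pi_Sr/L\in\partial f_{\rm C}^*(r)$. This gives $r\in\partial f_{\rm C}(\tilde m)$, so $\hat m=\tilde m$. All empirical jumps have the correct sign with probability tending to one. It therefore suffices to show that $S$ attains the maximum.

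Write $r=m+e$, where $m=Lm^*/(L+1)$. The vector $e$ is centered Gaussian with covariance at most the identity. For large $L$, the jumps $x_k$ of $m$ satisfy $|x_k|\ge(2+4\eta)z$. Put $\zeta=\sqrt{6\ln N}$. With probability tending to one,
$$|\bar e_I|\le\zeta/\sqrt{|I|}\quad\text{for every interval }I,\tag{19}$$
$$|\bar e_I|\le(1+\eta)z\quad\text{for every }I=(s_k,s_k+d]\text{ or }(s_k-d,s_k].\tag{20}$$
Indeed, the failure probabilities are at most $1/N$ and $2n\sum_{d\ge1}n^{-d(1+\eta)^2}$. Assume (19) and (20), and let $T$ be any maximizer in (18). We will use $\zeta^2=o(\beta)$ and $\beta=o(Lz^2)$.

*Every true change point is close to $T$.* Let $d_k$ be the distance from $s_k$ to $T\cup\{0,N\}$, and put $d=\min\{d_k,L\}$. If $d\ge1$, the unit vector
$$\phi=\big(1_{(s_k,s_k+d]}-1_{(s_k-d,s_k]}\big)/\sqrt{2d}$$
is orthogonal to $V_T$. It lies in the space obtained by adding at most three points to $T$, so $\langle r,\phi\rangle^2\le3\beta$. By (19), $\sqrt{d/2}\,|x_k|\le\sqrt{3\beta}+\sqrt2\,\zeta$. It follows that, uniformly in $k$,
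$$d_kx_k^2\le7\beta,\qquad d_k=o(L).\tag{21}$$
Choose $t_k\in T$ nearest to $s_k$, and put $t_0=0$ and $t_{K+1}=N$.

*There are no other points in $T$.* Suppose $j\ge1$ points of $T$ lie strictly between $t_{k-1}$ and $t_k$. Omitting $0$ and $N$, define
$$T_1=T\cup\{s_{k-1},s_k\},\qquad T_2=(T\setminus[t_{k-1},t_k])\cup\{s_{k-1},s_k\}.$$
Both $T$ and $T_2$ are subsets of $T_1$, and $|T_2|\le|T|-j$. With $P=\Pi_{T_1}-\Pi_{T_2}$, maximality of $T$ gives $\|Pr\|_2^2\ge j\beta$.

At most $2(j+2)$ segments of $T_1$ are merged in passing to $T_2$. Hence (19) gives $\|Pe\|_2^2\le2(j+2)\zeta^2=o(j\beta)$.

The vector $Pm$ vanishes on $I_k$. To the right of $I_k$, it can be nonzero only if $t_k>s_k$ and the segment of $T$ following $t_k$ extends past $s_{k+1}$. That segment has length at least $L/2$ and ends no later than $t_{k+1}$. By (21), merging it with $(s_k,t_k]$ contributes at most
$$d_k\big(2d_{k+1}|x_{k+1}|/L\big)^2=o(\beta)$$
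to $\|Pm\|_2^2$. The left side is symmetric. Thus $\|Pr\|_2^2=o(j\beta)$, a contradiction.

*The locations are exact.* Now $T=\{t_1,\dots,t_K\}$. By (19) and (21), each level of $\Pi_Tr$ differs from the corresponding level of $m$ by $O(\beta/(Lz)+\zeta/\sqrt L)=o(z)$.

Suppose $t_k\ne s_k$, and let $I$ be the interval between them. Reassigning $I$ to its correct neighboring segment, with the fitted levels held fixed, cannot lower the residual sum of squares. So $\bar r_I$ is at least as close to the wrong fitted level as to the correct one. This forces $|\bar e_I|\ge|x_k|/2-o(z)>(1+\eta)z$, contradicting (20). Therefore $T=S$. ∎

## IV. NUMERICAL ILLUSTRATION

The table evaluates our formulas for $\Delta/\sigma$ at $N=10^4$, $L=100$ and $\delta=0.05$. No simulations are involved. The middle column contains rigorous sufficient values, rounded up. The last column contains asymptotic leading terms only.

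| Penalty | Sufficient by Theorem 2 | Leading term in Theorem 1 |
|---|---|---|
| NFL | $8.95\times10^4$ | $6.10\times10^4$ |
| Parabolic weights | $4.48\times10^4$ | $3.05\times10^4$ |
| RFL | $2.20\times10^3$ | $3.0\times10^2$ |
| $f_{\rm C}$ | not covered | $6.1$ |

These are worst-case values. The hard signals in Theorem 3 have of order $n$ change points and combine a staircase with a short oscillation. The table is therefore compatible with the favorable experiments in [1], which use two upward jumps. For RFL, the term $5n\zeta_\delta$ still dominates at this size, so the guarantee approaches its leading term slowly.

## V. CONCLUSION

We have determined the worst-case jump size that NFL needs for exact recovery, including its constant, for every minimum segment length. It grows quadratically in $N/L$, up to the factor $\sqrt{\ln(N/L)}$, however the regularization parameter is tuned. Parabolic weights gain a factor of two, and this is all that fixed weights can gain. RFL reduces the growth to linear, which is optimal among seminorms of the differences. A nonhomogeneous convex penalty removes the polynomial factor altogether.

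Some limitations remain. For bounded $L$, our two bounds on $\Delta_{\rm SN}$ differ by the factor $\sqrt{(L+1)/(L-1)}\le\sqrt3$. The seminorm converse, unlike Theorem 3, concerns penalties fixed before the data are seen. Our tuning uses $\sigma$ and $L$, and we give no fast solver for RFL. Finally, $f_{\rm C}$ reproduces $\ell_0$ segmentation with the levels shrunk by the known factor $L+1$. Its role is to show that convexity itself costs nothing in the recovery threshold.
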